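\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\sff}{\mathsf f}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Saddle Avoidance, Global Optimality And Blow-Up Within TEKI]{Saddle Avoidance, Global Optimality And Blow-Up\\ Within Tikhonov Ensemble Kalman Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tikhonov ensemble Kalman inversion (TEKI) is a derivative-free method for regularized least squares. We study where its continuous time flow goes on nonlinear problems, in finite dimensions, with unperturbed observations and no covariance inflation. For every $C^2$ forward map and every ensemble size, almost no initial ensemble converges to a strict saddle of the Tikhonov functional restricted to its affine span. For every quadratic forward map the flow is bounded, and almost every ensemble converges to a second-order critical point of this restriction. This has global consequences. With a product parametrization, and more ensemble members than parameters, the unmodified flow solves $\ell^1$ and nuclear norm regularized linear inverse problems exactly, and total variation regularized ones to any prescribed accuracy, from almost every initial ensemble. The conclusions extend to the discrete algorithm for analytic forward maps, with a restriction on the step size or the initial spread. Finally, the unconditional theory stops at degree two. For each ensemble size $J\ge3$, in dimension at least $J-1$, we give a cubic forward map with a strongly convex Tikhonov functional for which an open set of ensembles blows up in finite time, without reaching consensus.
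\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many calibration and imaging tasks ask for a parameter $u\in X$ given data
\[
y=G(u)+\eta,\qquad \eta\sim N(0,\Gamma),
\]
where the forward map $G:X\to Y$ can be evaluated but its derivatives are unavailable. Ensemble Kalman inversion (EKI) \cite{ILS13,SS17} evolves $J$ candidate solutions and uses their empirical covariances in place of derivatives. Chada, Stuart and Tong \cite{CST20} added the artificial observation $0=u+\eta_2$, with $\eta_2\sim N(0,\lambda^{-1}C_0)$. The resulting method, Tikhonov EKI (TEKI), is designed to minimize
\begin{equation}\label{eq:I}
\cI(u)=\ell(u)+\frac\lambda2\|u\|_K^2,\qquad
\ell(u)=\frac12\|\Gamma^{-1/2}(G(u)-y)\|_Y^2,
\end{equation}
where $\|u\|_K=\|C_0^{-1/2}u\|_X$. They showed that for linear $G$ its continuous time limit, the TEKI flow, finds the minimizer over the affine span of the initial ensemble. For nonlinear $G$ they showed that the covariance is $O(1/t)$ for as long as the solution exists, and they obtained global existence after truncating $G$. They asked how $\ell^1$ and total variation penalties might be included, and how TEKI combines with hierarchical parametrizations. They also proposed imposing nonconvex equality constraints through a further artificial observation.

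The closest subsequent work is by Weissmann \cite{W22}, who proves convergence of the flow, with a rate, for nonlinear $G$ when $\cI$ is strongly convex and global smoothness bounds hold. For nonconvex problems, Chada and Tong \cite{CT22} reach approximate stationary points with a modified algorithm that uses covariance inflation and varying step sizes. Neither result says whether TEKI distinguishes a minimizer from a saddle. Sparsity has been introduced by a change of variables in \cite{Lee21}, by constraints in \cite{SSW22}, and by subgradient terms in \cite{W26}, where the analysis concerns linear forward maps. Catastrophic growth is known for ensemble filters with nontrivial signal dynamics \cite{KMT15}.

Gradient descent avoids strict saddles from almost every starting point \cite{LSJR16,PP17}. The same is known for prescribed vanishing step sizes \cite{PPW19} and for certain finite difference methods \cite{FVP19}. These results do not cover TEKI. Every collapsed ensemble is an equilibrium of the flow, with zero linearization, and the effective step size is a matrix which depends on the whole trajectory and tends to zero.

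Our results, all for finite dimensional $X$ and $Y$ and unperturbed observations, are the following.

\begin{itemize}
\item For any $C^2$ forward map and any $J$, almost no ensemble converges to a strict saddle of $\cI$ restricted to its affine span. If $G$ is analytic with bounded second derivative, for example quadratic, then almost every ensemble converges to a second-order critical point of this restriction. For general analytic $G$ the same holds for ensembles sufficiently concentrated about an arbitrary point (Theorem \ref{t:main}). Theorem \ref{t:disc} is the counterpart for the discrete algorithm, with a restriction on step size or spread.

\item TEKI needs no modification to impose $\ell^1$, nuclear norm or total variation penalties. It suffices to use a hierarchical parametrization and, for total variation, a relaxed equality constraint of the kind proposed in \cite{CST20}. For linear $G$, and $J$ larger than the number of parameters, almost every ensemble finds a global minimizer, exactly for the first two penalties and to any prescribed accuracy for the third (Theorem \ref{t:reg}). With $J$ again larger than the number of parameters, it also recovers low rank matrices from quadratic measurements under a restricted isometry condition (Theorem \ref{t:quad}).

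\item The TEKI flow need not reach consensus. Whenever $3\le J\le\dim X+1$, there is a cubic $G$, with $\cI$ strongly convex, for which an open set of ensembles of arbitrarily small diameter escapes to infinity in finite time (Theorem \ref{t:blow}). Thus two is the largest polynomial degree for which global existence always holds.
\end{itemize}

To our knowledge these are the first results on saddle avoidance for EKI, and the first guarantees that the unmodified method finds global minimizers of nonconvex Tikhonov functionals from almost every initial ensemble. The facts about factorized objective functions that we use are known, and are credited where they appear.

Section \ref{sec:setup} fixes notation. Section \ref{sec:long} contains the long-time analysis, and Section \ref{sec:global} its global consequences. The blow-up example is in Section \ref{sec:blow}, and Section \ref{sec:con} lists open questions.

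\section{The TEKI Algorithm And Flow}\label{sec:setup}

Throughout, $X$ and $Y$ are finite dimensional, $G\in C^2(X;Y)$, $\lambda>0$, $J\ge2$, and $\Gamma$ and $C_0$ are positive definite. In this section and the next we give $X$ the Hilbert norm $|u|=\lambda^{1/2}\|u\|_K$. For matrices, $\|\cdot\|$ is the operator norm and $|\cdot|$ the Frobenius norm. Put
\[
F(u)=\bigl(\Gamma^{-1/2}(G(u)-y),\,u\bigr),\qquad\text{so that}\qquad \cI=\tfrac12|F|^2 .
\]
Given an ensemble $\{u^{(j)}\}_{j=1}^J$, let $\bar u$ and $\bar F$ be the averages of $u^{(j)}$ and $F(u^{(j)})$. Let $E$ and $\cF$ be the matrices with columns $J^{-1/2}(u^{(j)}-\bar u)$ and $J^{-1/2}(F(u^{(j)})-\bar F)$. The empirical covariance is $C=EE^\top$. The TEKI algorithm of \cite{CST20}, with unperturbed observations and step size $h$, is
\begin{equation}\label{eq:alg}
u^{(j)}_{n+1}=u^{(j)}_n-hE_n(I+h\cF_n^\top\cF_n)^{-1}\cF_n^\top F(u_n^{(j)}).
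\end{equation}
Its limit as $h\to0$ is the TEKI flow
\begin{equation}\label{eq:flow}
\dot u^{(j)}=-E\cF^\top F(u^{(j)})
=-\frac1J\sum_{k=1}^J\ip{F(u^{(k)})-\bar F}{F(u^{(j)})}\,(u^{(k)}-\bar u).
\end{equation}
The deviations from the mean satisfy, respectively,
\begin{equation}\label{eq:E}
E_{n+1}=E_n(I+h\cF_n^\top\cF_n)^{-1},\qquad \dot E=-E\cF^\top\cF .
\end{equation}
Hence the range $\cB$ of $E$ is constant, and so is the affine span $\cS=\bar u(0)+\cB$ of the ensemble. We ignore the trivial case $\cB=\{0\}$. We regard $C$ as an invertible operator on $\cB$, and write $P=C^{-1}$ and $A=\cF E^\top P$.

The second component of $F$ gives $\cF^\top\cF\ge E^\top E$, and so $A^\top A\ge I$. Along the flow, therefore,
\begin{equation}\label{eq:collapse}
\dot P=2A^\top A,\qquad \|C(t)\|\le\bigl(\|C(0)\|^{-1}+2t\bigr)^{-1}
\end{equation}
while the solution exists. This is the collapse estimate of \cite{CST20}.

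A critical point is \emph{second-order critical} if the Hessian there is positive semidefinite, and is a \emph{strict saddle} otherwise. ``Almost every ensemble'' refers to Lebesgue measure on $X^J$. Such statements hold with probability one if the members are drawn independently from a nondegenerate Gaussian.

\begin{defn}\label{d:adm}
Let $\Lambda(M)=\sup_{|u|\le M}\|D^2F(u)\|$. An initial ensemble is \emph{admissible} if, for some $M>0$,
\begin{equation}\label{eq:adm}
2\max_j\cI(u^{(j)}(0))\,\exp\bigl(\tfrac14J^2\Lambda(M)^2\|C(0)\|\bigr)<M^2 .
\end{equation}
\end{defn}

\begin{remark}\label{r:adm}
If $D^2G$ is bounded, in particular if $G$ is a polynomial of degree at most two, then every ensemble is admissible. For arbitrary $G$, the admissible ensembles form an open set containing all collapsed ensembles. Admissibility therefore restricts the spread about a given centre, and the centre itself is arbitrary.
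\end{remark}

\section{Long-Time Analysis For TEKI: The Nonconvex Setting}\label{sec:long}

The aim of this section is the following theorem.

\begin{thm}\label{t:main}
Consider the TEKI flow \eqref{eq:flow}, with any $J\ge2$.
\begin{enumerate}
\item[(i)] Let $G$ be $C^2$. For almost every initial ensemble, if the solution exists for all time and $\bar u(t)$ converges, then the limit is a second-order critical point of $\cI|_\cS$.
\item[(ii)] Let $G$ be real analytic. For every admissible initial ensemble the solution exists for all time, and all members converge to the same critical point of $\cI|_\cS$.
\end{enumerate}
In particular, if $G$ is a polynomial of degree at most two, then almost every ensemble converges to a second-order critical point of $\cI|_\cS$.
\end{thm}

Critical points are not assumed to be isolated or nondegenerate. Subsection \ref{ss:bound} gives an a priori bound. In subsection \ref{ss:rescale} we rescale the collapsing ensemble and prove (ii). Part (i) is proved in subsection \ref{ss:saddle}, and subsection \ref{ss:disc} treats the discrete algorithm. In this section $DF$, $\nabla\cI$ and $\nabla^2\cI$ refer to the restrictions to $\cS$, and $H=DF^\top DF\ge I$ is the Gauss--Newton matrix. The letters $c,c'$ denote positive constants which may change from line to line.

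\subsection{A Priori Bound On TEKI Flow}\label{ss:bound}

\begin{prop}\label{p:bound}
If \eqref{eq:adm} holds, then the flow exists for all time, all members stay in the ball $|u|<M$, and
\begin{equation}\label{eq:bound}
\cI(u^{(j)}(t))\le\cI(u^{(j)}(0))\exp\bigl(\tfrac14J^2\Lambda(M)^2\|C(0)\|\bigr).
\end{equation}
\end{prop}

\begin{proof}
Since $|u|^2\le2\cI(u)$, the members start in the open ball. Consider times up to the first exit of a member from it. Fix $j$, write $F^j=F(u^{(j)})$, and set
\[
a_k=\ip{F^j}{DF(u^{(j)})(u^{(k)}-u^{(j)})},\qquad b_k=\ip{F^j}{F^k-F^j}-a_k .
\]
With empirical covariances taken over $k$, equation \eqref{eq:flow} gives
\[
\frac d{dt}\cI(u^{(j)})=-\operatorname{Cov}(a+b,a)
=-\operatorname{Var}\bigl(a+\tfrac12b\bigr)+\tfrac14\operatorname{Var}(b)\le\tfrac14\max_kb_k^2 .
\]
We have $|u^{(k)}-u^{(j)}|^2\le2J\|C\|$, so Taylor's formula gives $|b_k|\le J\Lambda(M)\|C\|\,|F^j|$. Thus
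\[
\frac d{dt}\cI(u^{(j)})\le\tfrac12J^2\Lambda(M)^2\|C\|^2\,\cI(u^{(j)}).
\]
By \eqref{eq:collapse}, $\int_0^t\|C\|^2\le\frac12\|C(0)\|$, and \eqref{eq:bound} follows. Together with \eqref{eq:adm}, this keeps every member in a strictly smaller ball. Hence there is no exit, and the solution is global.
\end{proof}

\subsection{Rescaling The Collapse}\label{ss:rescale}

We first show that a bounded ensemble collapses at the same rate in all directions.

\begin{lem}\label{l:cov}
Along a bounded global solution, $cI\le(1+t)C(t)\le c'I$ on $\cB$. If in addition $\bar u(t)\to u_*$, then $(1+t)C(t)\to\frac12H(u_*)^{-1}$.
\end{lem}

\begin{proof}
The upper bound is \eqref{eq:collapse}. By Taylor's formula, $\cF=DF(\bar u)E+O(\|C\|)$. Since $\|E^\top P\|^2=\|P\|$, this gives
\begin{equation}\label{eq:A}
\|A-DF(\bar u)\|^2\le c'(1+t)^{-2}\|P\| .
\end{equation}
Integrating $\dot P=2A^\top A$, we obtain
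\[
\|P(t)\|\le c'(1+t)+c'\int_0^t(1+r)^{-2}\|P(r)\|\,dr .
\]
Gronwall's inequality gives $\|P(t)\|\le c'(1+t)$, which is the lower bound. Now \eqref{eq:A} shows that $A-DF(\bar u)\to0$. If $\bar u\to u_*$, then $\dot P\to2H(u_*)$, and the last claim follows.
\end{proof}

This suggests the variables
\[
s=\log(1+t),\qquad\rho=(1+t)^{-1/2},\qquad m=\bar u,\qquad W=E/\rho,\qquad S=WW^\top .
\]
The matrix $W$ lies in the space $\mathcal W$ of matrices with $J$ columns $W_j\in\cB$ that sum to zero, and $u^{(j)}=m+\sqrt J\rho W_j$. We can write $\cF=\rho\,\Phi(m,W,\rho)$, where the columns of $\Phi$ are the vectors
\[
\int_0^1DF(m+r\sqrt J\rho W_j)W_j\,dr
\]
minus their average. Both $\Phi$ and $\bar F$ are $C^1$ functions of $(m,W,\rho)$, including at $\rho=0$. With $z=(m,W)$ and $'=d/ds$, the flow becomes
\begin{equation}\label{eq:resc}
z'=\sff(z,\rho):=\bigl(-W\Phi^\top\bar F,\ \tfrac12W-W\Phi^\top\Phi\bigr),\qquad\rho=e^{-s/2}.
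\end{equation}
The map $\sff$ is $C^1$, and
\begin{equation}\label{eq:limit}
\sff(z,0)=\bigl(-S\nabla\cI(m),\ (\tfrac12I-SH(m))W\bigr).
\end{equation}

The next lemma is the usual argument of {\L}ojasiewicz \cite{Loj63,AMA05}. His inequality states that if $\cI$ is real analytic near $u_*$, then there is $\vartheta\in[\frac12,1)$ such that $|\cI(u)-\cI(u_*)|^\vartheta\le c'|\nabla\cI(u)|$ on a ball centred at $u_*$.

\begin{lem}\label{l:conv}
Consider a bounded global solution. If $\bar u(t)$ converges, then its limit is a critical point of $\cI|_\cS$. If $G$ is real analytic, then $\bar u(t)$ converges.
\end{lem}

\begin{proof}
By Lemma \ref{l:cov}, $z$ is bounded and $S\ge cI$. Hence $m'=-S\nabla\cI(m)+O(\rho)$. Put $\phi=|\nabla\cI(m)|+\rho$ and $\cE=\cI(m)+b\rho^2$. Since $(\rho^2)'=-\rho^2$, for a sufficiently large constant $b$ we have
\begin{equation}\label{eq:descent}
\cE'\le-c\phi^2,\qquad|m'|\le c'\phi .
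\end{equation}
Thus $\int_0^\infty\phi^2\,ds<\infty$, which proves the first claim.

For the second, let $u_*$ be an accumulation point of $m$. Then $e=\cE-\cI(u_*)$ is positive and decreases to zero. While $m$ is in the {\L}ojasiewicz ball about $u_*$ we have $e^\vartheta\le c'\phi$, because $\rho^{2\vartheta}\le\rho$. So \eqref{eq:descent} gives
\[
|m'|\le-c'(e^{1-\vartheta})' .
\]
Start at a time when $|m-u_*|$ and $e$ are both small. This inequality shows that $m$ never leaves the ball and has finite length. Hence $m\to u_*$.
\end{proof}

Theorem \ref{t:main}(ii) follows from Proposition \ref{p:bound}, Lemma \ref{l:conv} and \eqref{eq:collapse}.

\subsection{Avoidance Of Saddles}\label{ss:saddle}

Lemma \ref{l:cov} determines the limit of $WW^\top$, but it does not show that $W$ converges. We therefore use an invariant cone argument which is uniform over all ensemble shapes with the limiting covariance.

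\begin{lem}\label{l:cone}
Let $u_*$ be a strict saddle of $\cI|_\cS$, and let $\sff$ be any $C^1$ map satisfying \eqref{eq:limit}. There are $\sigma,c,\delta>0$ and a quadratic form $Q$ on $\cB\times\mathcal W$, positive on some vector, with the following property. If $0\le\rho\le\delta$ and $z_1,z_2$ lie in the compact set
\[
\cN(u_*)=\bigl\{(m,W):|m-u_*|\le\delta,\ \|WW^\top-\tfrac12H(u_*)^{-1}\|\le\delta\bigr\},
\]
then $\hat z=z_1-z_2$ satisfies
\begin{equation}\label{eq:cone}
DQ(\hat z)\bigl[\sff(z_1,\rho)-\sff(z_2,\rho)\bigr]\ge\sigma Q(\hat z)+c|\hat z|^2 .
\end{equation}
\end{lem}

\begin{proof}
The vector field \eqref{eq:limit} does not depend on the choice of inner product on $\cB$. We use the one in which $H(u_*)=I$. Hats denote differences, such as $\hat S=S_1-S_2$, and $o(1)$ denotes a quantity tending to zero uniformly as $\delta\to0$. Since $D_z\sff$ is uniformly continuous on compact convex sets, replacing $\rho$ by $0$ changes $\sff(z_1,\rho)-\sff(z_2,\rho)$ by $o(1)|\hat z|$. We may therefore work with \eqref{eq:limit}.

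Let $N=-\frac12\nabla^2\cI(u_*)$. The difference of the first components is
\begin{equation}\label{eq:c1}
-S_1\bigl(\nabla\cI(m_1)-\nabla\cI(m_2)\bigr)-\hat S\,\nabla\cI(m_2)=N\hat m+o(1)|\hat z| .
\end{equation}
Write the second component as $(\frac12I-S)W-S(H(m)-I)W$. Since $H$ is $C^1$, the difference of the last terms has norm at most $L|\hat m|+o(1)|\hat W|$, with $L>0$ independent of $\delta\le1$. The difference of the first terms is
\[
\tfrac12(I-S_1-S_2)\hat W-\tfrac12\hat S(W_1+W_2).
\]
The symmetric part of $\hat W(W_1+W_2)^\top$ is $\hat S$, so that $\ip{\hat W}{\hat S(W_1+W_2)}=|\hat S|^2\ge0$. Also $I-S_1-S_2=o(1)$. Hence the inner product of $\hat W$ with the difference of the second components is at most
\begin{equation}\label{eq:c2}
L|\hat m||\hat W|+o(1)|\hat z|^2 .
\end{equation}

Let $\pi_+\ne0$ be the spectral projection of $N$ for its positive eigenvalues, let $\sigma$ be the smallest of these, and let $\pi_-=I-\pi_+$. With $\mu=\sigma/(2L)$, define
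\[
Q(\hat z)=|\pi_+\hat m|^2-|\pi_-\hat m|^2-\mu^2|\hat W|^2 .
\]
By \eqref{eq:c1} and \eqref{eq:c2}, the left side of \eqref{eq:cone} is at least
\[
2\sigma|\pi_+\hat m|^2-\sigma\mu|\hat m||\hat W|-o(1)|\hat z|^2
\ge\sigma Q(\hat z)+\tfrac\sigma2\bigl(|\hat m|^2+\mu^2|\hat W|^2\bigr)-o(1)|\hat z|^2 .
\]
Choosing $\delta$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(i)]
Let $\mathcal D\subset X^J$ be the set of ensembles whose solution is global and whose mean converges to a strict saddle of $\cI$ restricted to their affine span. This is a Borel set, since the limit is a Borel function of the ensemble. A global solution with convergent mean is bounded, by \eqref{eq:collapse}. By Lemma \ref{l:conv}, it therefore suffices to show that $\mathcal D$ is null.

We first fix an affine subspace $\cS$ and consider only ensembles which span it. Let $u_*$ be a strict saddle of $\cI|_\cS$. For each integer $k$ with $(1+k)^{-1/2}\le\delta$, let $\mathcal T_k(u_*)$ be the set of states $z$ at time $t=k$ whose solution remains in $\cN(u_*)$ for all $t\ge k$. This set is closed. For two such solutions, \eqref{eq:cone} gives $Q(\hat z)'\ge\sigma Q(\hat z)$. Since $Q(\hat z)$ stays bounded, it must be nonpositive at time $k$. Thus each line parallel to a fixed vector on which $Q>0$ meets $\mathcal T_k(u_*)$ at most once. By Fubini's theorem $\mathcal T_k(u_*)$ is null. The time-$k$ map of the flow is a diffeomorphism between open subsets of $\cS^J$, so the corresponding initial ensembles also form a null set.

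By Lemma \ref{l:cov} and the continuity of $H$, the point $u_*$ has an open neighbourhood such that any solution converging to a point of it eventually remains in $\cN(u_*)$. Countably many of these neighbourhoods cover the set of strict saddles, as in \cite{PP17}. Hence the members of $\mathcal D$ which span $\cS$ form a null subset of $\cS^J$.

If $J>\dim X$, then almost every ensemble spans $X$ and we are done. Otherwise almost every ensemble, viewed as a matrix $\mathsf U$ with $J$ columns, is affinely independent. For such $\mathsf U$, the map $T\mapsto\mathsf UT$ is an affine bijection from the $J\times J$ matrices with unit column sums onto $\cS^J$. So $\mathsf UT\notin\mathcal D$ for almost every such $T$. By Fubini's theorem there is an invertible $T$ with $\mathsf UT\notin\mathcal D$ for almost every $\mathsf U$. Since $\mathsf U\mapsto\mathsf UT$ is a linear automorphism of $X^J$, the set $\mathcal D$ is null.
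\end{proof}

When the critical points are nondegenerate, the possible outcomes of the method can be described exactly.

\begin{cor}\label{c:morse}
Let $G$ be real analytic with bounded second derivative, and suppose that all critical points of $\cI$ are nondegenerate. Draw $J>\dim X$ members independently from a nondegenerate Gaussian. Then the flow converges almost surely to a local minimizer of $\cI$, and every local minimizer is the limit with positive probability.
\end{cor}

\begin{proof}
The first claim follows from Theorem \ref{t:main}. Given a local minimizer $u_*$, take a closed ball about it which contains no other critical point and on whose boundary $\cI>\cI(u_*)$. By \eqref{eq:bound}, ensembles starting close enough to $u_*$ never reach this boundary. Those that span $X$ converge to $u_*$.
\end{proof}

\subsection{The Discrete Algorithm}\label{ss:disc}

\begin{thm}\label{t:disc}
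Let $G$ be real analytic and let $\mathcal K$ be a compact set of admissible ensembles. There is $h_0>0$ such that, for each $0<h\le h_0$, the algorithm \eqref{eq:alg} converges from every ensemble in $\mathcal K$ to a critical point of $\cI|_\cS$. From almost every ensemble in $\mathcal K$ the limit is second-order critical.

Moreover, for each $b>0$ there is $c_b>0$ such that one may take $h_0=1$ if $\cI(\bar u_0)\le b$ and $\|E_0E_0^\top\|\le c_b$ on $\mathcal K$.
\end{thm}

\begin{proof}
Let $h\le1$ and $t=nh$. We drop the index $n$, mark the next iterate by $+$, and write $\chi$ for the norm of the initial empirical covariance.

\emph{Step 1: boundedness.} Put $\Theta=h\cF^\top\cF\ge hE^\top E$. By \eqref{eq:E},
\[
C_+=E(I+\Theta)^{-2}E^\top\le E(I+\Theta)^{-1}E^\top\le E(I+hE^\top E)^{-1}E^\top=(P+hI)^{-1}.
\]
So $\|C\|\le(\chi^{-1}+t)^{-1}$. Suppose that $\cI(\bar u_0)\le b$ and $\chi\le1$. While $\cI(\bar u)\le b+1$, Taylor's formula gives
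\[
\bar u_+-\bar u=-hC\nabla\cI(\bar u)+O(h\|C\|^{3/2}),\qquad
\cI(\bar u_+)\le\cI(\bar u)+c'h\|C\|^{3/2},
\]
with $c'$ independent of $h$ and of the ensemble. The sum of $h\|C\|^{3/2}$ over all steps is at most $3\chi^{1/2}$. Hence the iterates are bounded if $\chi\le c_b:=\min\{1,(3c')^{-2}\}$.

For general $\mathcal K$, Proposition \ref{p:bound} and compactness give $b$ such that $\cI(\bar u(t))\le b-1$ along all flow trajectories from $\mathcal K$. On these trajectories $\|C(t)\|\le c_b/2$ for $t\ge1/c_b$. The algorithm is a consistent one-step discretization of the flow, so it converges to the flow as $h\to0$, uniformly on $\mathcal K$ and on $[0,1+1/c_b]$. For small $h$ it therefore reaches a state to which the previous paragraph applies.

\emph{Step 2: covariance.} Along a bounded trajectory, $\|\Theta\|\le c'h/(1+t)$. The matrix $V=P^{1/2}E$ satisfies $VV^\top=I$ on $\cB$, and
\[
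P_+=P^{1/2}\bigl(V(I+\Theta)^{-2}V^\top\bigr)^{-1}P^{1/2}
=P+2hA^\top A+O\bigl(h^2(1+t)^{-2}\|P\|\bigr).
\]
The error term is no larger than the one contributed by \eqref{eq:A}. The discrete Gronwall inequality thus gives $\|P\|\le c'(1+t)$. If $\bar u\to u_*$, then $(P_+-P)/h\to2H(u_*)$. So Lemma \ref{l:cov} holds for the algorithm.

\emph{Step 3: convergence.} Put $\Delta=h\rho^2$, whose sum over all steps diverges. In the rescaled variables the algorithm is
\[
m_+=m-\Delta W(I+\Delta\Phi^\top\Phi)^{-1}\Phi^\top\bar F,\qquad
W_+=(1+\Delta)^{1/2}W(I+\Delta\Phi^\top\Phi)^{-1}.
\]
Thus $z_+=z+\Delta\sff_h(z,\rho)$, where $\sff_h$ is $C^1$ and satisfies \eqref{eq:limit}. Also $\rho_+^2=\rho^2/(1+\Delta)$. For large $n$, \eqref{eq:descent} is replaced by
\[
\cE_+\le\cE-c\Delta\phi^2,\qquad|m_+-m|\le c'\Delta\phi .
\]
By concavity, $|m_+-m|\le c'(e^{1-\vartheta}-e_+^{1-\vartheta})$ while $m$ is in the {\L}ojasiewicz ball. Convergence to a critical point follows as in Lemma \ref{l:conv}.

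\emph{Step 4: saddles.} Apply Lemma \ref{l:cone} to $\sff_h$. For two trajectories in $\cN(u_*)$ and large $n$,
\[
Q(\hat z_+)\ge(1+\sigma\Delta)Q(\hat z)+(c\Delta-c'\Delta^2)|\hat z|^2\ge(1+\sigma\Delta)Q(\hat z).
\]
As before, the states which remain in $\cN(u_*)$ from a given large step onwards form a null set. The map \eqref{eq:alg} is analytic on $\cS^J$, and its derivative at a collapsed ensemble is the identity. Its Jacobian is therefore nonzero almost everywhere, so preimages of null sets are null. The rest of the proof of Theorem \ref{t:main}(i) is unchanged.
\end{proof}

\section{Global Optimization With TEKI}\label{sec:global}

We now apply Theorem \ref{t:main} to nonconvex Tikhonov functionals whose second-order critical points can be identified. Subsection \ref{ss:reg} treats nonsmooth regularizers, and subsection \ref{ss:quad} a nonlinear inverse problem. We state the results for the flow. They hold for the algorithm under the restrictions of Theorem \ref{t:disc}, with the same proofs. Here $\|\cdot\|_F$ and $\|\cdot\|_*$ are the standard Frobenius and nuclear norms.

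\subsection{Sparsity And Total Variation}\label{ss:reg}

Fix finitely many pairs of integers $p_i\ge q_i\ge1$, and introduce factors $A_i\in\R^{p_i\times q_i}$ and $B_i\in\R^{q_i\times q_i}$. When $q_i=1$ the nuclear norm is the Euclidean norm. The scalar $B_i$ is then an unknown amplitude for the vector $A_i$, as in a non-centred hierarchical parametrization \cite{CIRS18}. We consider two constructions.

\smallskip
(a) Let $\mathsf D:\prod_i\R^{p_i\times q_i}\to X$ be linear and onto, and let
\[
R(u)=\min\Bigl\{\sum_i\|Z_i\|_*:\ \mathsf D\bigl((Z_i)_i\bigr)=u\Bigr\}.
\]
This includes the $\ell^1$ norm in any basis, the group $\ell^1$ norm and the nuclear norm, with any positive weights. Run TEKI on the unknown $w=(A_i,B_i)_i$, with forward map $G(u(w))$, where $u(w)=\mathsf D((A_iB_i^\top)_i)$, and with a standard Gaussian prior. Its Tikhonov functional is
\[
\ell(u(w))+\frac12\sum_i\bigl(\|A_i\|_F^2+\|B_i\|_F^2\bigr).
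\]

(b) Let $L_i:X\to\R^{p_i\times q_i}$ be linear, and let $R(u)=\sum_i\|L_iu\|_*$. If $L_iu$ is the discrete gradient at pixel $i$, this is isotropic total variation. Run TEKI on $w=(u,(A_i,B_i)_i)$, with the original prior on $u$ and a standard Gaussian prior on the factors. Impose the nonconvex constraints $L_iu=A_iB_i^\top$ as additional observations of variance $\epsilon>0$. The Tikhonov functional is
\[
\cI(u)+\frac1{2\epsilon}\sum_i\|L_iu-A_iB_i^\top\|_F^2+\frac12\sum_i\bigl(\|A_i\|_F^2+\|B_i\|_F^2\bigr).
\]
We write
\[
R_\epsilon(u)=\sum_i\min_Z\Bigl(\|Z\|_*+\frac1{2\epsilon}\|L_iu-Z\|_F^2\Bigr),\qquad q=\sum_iq_i .
\]

Both constructions use one evaluation of $G$ per member, and no derivatives, subgradients or proximal maps. If $\dim X=d$, then $w$ has dimension $2d$ for the $\ell^1$ norm and $4d$ for planar total variation.

\begin{thm}\label{t:reg}
Let $G$ be real analytic and let $J$ exceed the dimension of $w$. From almost every admissible initial ensemble, all members converge to a common point $w_*$. The corresponding $u_*\in X$ satisfies
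\[
0\in\nabla\ell(u_*)+\partial R(u_*)\quad\text{in case (a)},\qquad
\nabla(\cI+R_\epsilon)(u_*)=0\quad\text{in case (b)}.
\]
If $\ell$ is convex, then in case (a) $u_*$ is a global minimizer of $\ell+R$. In case (b), with $u^\sharp$ the minimizer of $\cI+R$, we then have
\[
(\cI+R)(u_*)\le(\cI+R)(u^\sharp)+\tfrac12\epsilon q,\qquad\lambda\|u_*-u^\sharp\|_K^2\le\epsilon q .
\]
If $G$ is linear, then $\ell$ is convex and every ensemble is admissible, so all these conclusions hold for almost every initial ensemble.
\end{thm}

The proof uses a known property of factorizations; see \cite{BM03,JBAS10,Hoff17,PP23,LKB25} for this circle of ideas. We include the short argument.

\begin{lem}\label{l:lift}
Let $p\ge r$ and $f\in C^2(\R^{p\times r})$. Suppose that $(A,B)\in\R^{p\times r}\times\R^{r\times r}$ is second-order critical for $f(AB^\top)+\frac12(\|A\|_F^2+\|B\|_F^2)$. Then $\Xi=-\nabla f(AB^\top)$ is a subgradient of $\|\cdot\|_*$ at $Z=AB^\top$.
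\end{lem}

\begin{proof}
The first-order conditions are $A=\Xi B$ and $B=\Xi^\top A$. They give
\[
\ip\Xi Z=\|A\|_F^2=\|B\|_F^2=\|A\|_F\|B\|_F\ge\|Z\|_* ,
\]
so it remains to show that $\|\Xi\|\le1$. If $B$ is invertible, then $\Xi^\top\Xi=I$. Otherwise there is a unit vector $v$ with $Bv=0$, and then $Av=0$. For unit vectors $a,b$, consider the perturbation $(A+\tau av^\top,B+\tau bv^\top)$. It changes $Z$ by $\tau^2ab^\top$ and the penalty by $\tau^2$. The second-order condition gives $a^\top\Xi b\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:reg}]
The new forward maps are analytic, and they are quadratic when $G$ is linear. Almost every ensemble spans the whole parameter space. By Theorem \ref{t:main}, almost every admissible ensemble converges to a second-order critical point $w_*$. Let $Z_i=A_iB_i^\top$ at this point. We apply Lemma \ref{l:lift} to each pair $(A_i,B_i)$, with the other variables frozen.

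In case (a) we obtain, for all $(Z_i')_i$ and $u'=\mathsf D((Z_i')_i)$,
\[
\sum_i\|Z_i'\|_*\ge\sum_i\|Z_i\|_*-\ip{\nabla\ell(u_*)}{u'-u_*}\ge R(u_*)-\ip{\nabla\ell(u_*)}{u'-u_*}.
\]
Hence $-\nabla\ell(u_*)\in\partial R(u_*)$. For convex $\ell$ this implies global optimality.

In case (b), $\Xi_i=(L_iu_*-Z_i)/\epsilon$ is a subgradient of $\|\cdot\|_*$ at $Z_i$. So $Z_i$ attains the minimum in the definition of $R_\epsilon(u_*)$, and $\nabla R_\epsilon(u_*)=\sum_iL_i^*\Xi_i$. The first-order condition in $u$ now reads $\nabla(\cI+R_\epsilon)(u_*)=0$. If $\ell$ is convex, then $u_*$ minimizes $\cI+R_\epsilon$. The $i$th nuclear norm is $\sqrt{q_i}$-Lipschitz, so $R-\frac12\epsilon q\le R_\epsilon\le R$. This gives the first bound, and strong convexity of $\cI+R$ gives the second.
\end{proof}

\begin{remark}
Convergence to a critical point would not suffice here, and ``almost every'' cannot be replaced by ``every''. In case (a), $w=0$ is critical whatever the data. The flow commutes with $w\mapsto-w$, so an ensemble symmetric about the origin collapses onto it.
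\end{remark}

\subsection{Quadratic Measurements}\label{ss:quad}

Let $\cA$ be a linear map from the symmetric $p\times p$ matrices to $Y$. Take $X=\R^{p\times r}$, $G(U)=\cA(UU^\top)$, $\Gamma=I$ and $\|\cdot\|_K=\|\cdot\|_F$. This models the recovery of $r$ mutually incoherent sources from intensities or correlations.

\begin{thm}\label{t:quad}
Let $J>pr$. From almost every initial ensemble the TEKI flow converges to a point $U_*$ with the following properties.
\begin{enumerate}
\item[(i)] If $r=p$, then $U_*$ is a global minimizer of $\cI$.
\item[(ii)] Suppose that $y=G(U_\dagger)+\eta$, and that $\frac9{10}\|Z\|_F^2\le\|\cA Z\|_Y^2\le\frac{11}{10}\|Z\|_F^2$ for all symmetric $Z$ of rank at most $2r$. Then
\[
\|U_*U_*^\top-U_\dagger U_\dagger^\top\|_F\le12\sqrt{2r}\,\bigl(\tfrac12\lambda+\|\cA^*\eta\|\bigr).
\]
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem \ref{t:main}, we may assume that the limit $U_*$ exists and is second-order critical. What remains are the arguments of \cite{JBAS10} and \cite{GJZ17}. Write $\cI(U)=f(UU^\top)$, where $f(Z)=\frac12\|\cA Z-y\|_Y^2+\frac\lambda2\operatorname{tr}Z$ is convex. Put $Z_*=U_*U_*^\top$ and $\Xi=\nabla f(Z_*)$.

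(i) The first-order condition is $\Xi U_*=0$. If $U_*$ is invertible, then $\Xi=0$. Otherwise the perturbations $U_*+\tau av^\top$, with $v$ a unit vector in $\ker U_*$, show that $\Xi\ge0$. As $\ip\Xi{Z_*}=0$, the matrix $Z_*$ minimizes $f$ over all positive semidefinite matrices.

(ii) Multiplying $U_\dagger$ on the right by an orthogonal matrix, we may assume that $N=U_\dagger^\top U_*$ is symmetric positive semidefinite. Put $V=U_*-U_\dagger$, $T=VV^\top$ and $D=Z_*-U_\dagger U_\dagger^\top$. Since $V^\top V+2N=U_*^\top U_*+U_\dagger^\top U_\dagger$ and $\ip{V^\top V}N\ge0$,
\[
\|T\|_F^2\le2\|U_*^\top U_*\|_F^2+2\|U_\dagger^\top U_\dagger\|_F^2-4\|N\|_F^2=2\|D\|_F^2 .
\]
The first and second-order conditions in the direction $V$ are
\[
\ip\Xi{D+T}=0,\qquad\|\cA(D+T)\|_Y^2+2\ip\Xi T\ge0 .
\]
Here $\Xi=\cA^*\cA D+\Xi_0$, with $\Xi_0=\frac\lambda2I-\cA^*\eta$. Subtracting four times the first condition from the second, and using the bounds on $\cA$, we get
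\[
\tfrac12\|D\|_F^2\le3\|\cA D\|_Y^2-\|\cA T\|_Y^2\le-\ip{\Xi_0}{4D+2T}\le6\sqrt{2r}\,\|\Xi_0\|\,\|D\|_F .
\qedhere
\]
\end{proof}

\section{Blow-Up Of TEKI Flow}\label{sec:blow}

For quadratic $G$ the flow is always bounded, however nonconvex $\cI$ may be. We now show that for cubic $G$ it can cease to exist, even when $\cI$ is strongly convex. In this section $|\cdot|$ is the standard Euclidean norm.

\begin{thm}\label{t:blow}
Let $J\ge3$, $X=\R^d$ with $d\ge J-1$, and $\Gamma=I$. Let $x\in\R$ be the first coordinate of $u$ and $v\in\R^{J-2}$ the next $J-2$ coordinates, and define
\[
G(u)=\bigl(x^3+x|v|^2,\ \tfrac18x|v|^2,\ |v|^2v\bigr).
\]
For every $\lambda$, $C_0$, $y$ and $\delta>0$, there is a nonempty open set of initial ensembles, all of diameter less than $\delta$, for which the TEKI flow has a finite maximal existence time $t_*$. As $t\uparrow t_*$, every member tends to infinity and the diameter of the ensemble stays bounded away from zero. For $y=0$ the functional $\cI$ is strongly convex.
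\end{thm}

The ensembles in question are very thin in the $x$ direction and lie on a slightly curved surface. Their empirical covariances mistake the curvature of $G$ in $v$ for a slope in $x$, of the wrong sign, and so the ensemble moves uphill. The second component of $G$ makes this configuration stable. The third serves only to make $\cI$ convex.

\begin{proof}
\emph{Step 1: convexity.} We have $|G(u)|^2=f(x,|v|)$, where
\[
f(x,r)=x^6+2x^4r^2+\tfrac{65}{64}x^2r^4+r^6 .
\]
Direct differentiation gives
\[
f_{xx}\ge x^2(30x^2+24r^2),\quad f_{rr}\ge r^2(12x^2+30r^2),\quad|f_{xr}|\le|xr|(16x^2+9r^2).
\]
Comparing coefficients shows that $f_{xx}f_{rr}\ge f_{xr}^2$. So $f$ is convex, and it is nondecreasing in $r\ge0$. Hence $|G|^2$ is convex, which proves the last claim.

\emph{Step 2: coordinates.} We consider ensembles whose projections $(x^k,v^k)\in\R^{J-1}$ are affinely independent. Then $\cS$ is the graph of an affine function of $(x,v)$, and we require its coefficients to be less than one in absolute value. These conditions are open and are preserved by the flow. On $\cS$ we can write $F=(F_1,F_2,F_3)$, where
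\[
F_1=x^3+x|v|^2-y_1,\qquad F_2=\tfrac18x|v|^2-y_2,\qquad F_3=xg+\psi(v).
\]
The vector $g$ and the coefficients of the cubic polynomial map $\psi$ lie in a fixed bounded set, and all estimates below are uniform in them. The Tikhonov term is part of $F_3$.

Let $\langle\cdot\rangle$ denote the average over $k$. Put $\tilde v^k=v^k-\bar v$ and $C_v=\langle\tilde v\tilde v^\top\rangle>0$. Up to sign there is a unique $\nu\in\R^J$ with
\[
\langle\nu\rangle=0,\qquad\langle\nu\tilde v\rangle=0,\qquad\langle\nu^2\rangle=1,
\]
and locally it is a smooth function of $\tilde v$. Any family indexed by $k$ has a unique expansion in $1$, $\tilde v^k$ and $\nu^k$. We write
\begin{gather*}
x^k=\bar x+\tau\cdot\tilde v^k+a\nu^k,\qquad F^k=\bar F+B\tilde v^k+q\nu^k,\\
|\tilde v^k|^2=\operatorname{tr}C_v+\beta\cdot\tilde v^k-\kappa\nu^k ,
\end{gather*}
where $F^k=F(u^{(k)})$. The coefficients $\beta$ and $\kappa$ depend only on $\tilde v$, and $\kappa=0$ exactly when the $v^k$ lie on a sphere. Fix a reference configuration $\tilde v_*$ of diameter less than $\delta/2$, consisting of the vertices of a simplex in $\R^{J-2}$ and its centroid. These points do not lie on a sphere, so we can choose the sign of $\nu$ to make $\kappa>0$ near $\tilde v_*$.

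In these coordinates \eqref{eq:flow} reads
\begin{equation}\label{eq:xv}
\dot v^j=-C_vB^\top F^j,\qquad\dot x^j=\tau\cdot\dot v^j-a\,q\cdot F^j .
\end{equation}
Differentiating the three conditions on $\nu$ gives $\dot\nu^k=(B^\top q)\cdot\tilde v^k$. Now differentiate the expansion of $x^j$ and compare coefficients with \eqref{eq:xv}. The result is
\begin{equation}\label{eq:ta}
\dot{\bar x}=\tau\cdot\dot{\bar v}-a\,q\cdot\bar F,\qquad\dot\tau=-2aB^\top q,\qquad\dot a=-a|q|^2 .
\end{equation}

\emph{Step 3: rescaling.} For $\bar x>0$ put $\varepsilon=1/\bar x$, $\theta=\bar x\tau$ and $\alpha=\bar xa$. Then $x^k=\bar x(1+\varepsilon^2\xi^k)$, where $\xi^k=\theta\cdot\tilde v^k+\alpha\nu^k$. With $e_1$ the first unit vector,
\[
F^k=\bar x^3e_1+\bar x\Bigl[\bigl(3\xi^k+|v^k|^2,\ \tfrac18|v^k|^2,\ g\bigr)+\varepsilon\,\Psi(\varepsilon,\xi^k,v^k)\Bigr]
\]
for a polynomial map $\Psi$. Hence
\[
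\check B=\varepsilon B,\qquad\check q=\varepsilon q,\qquad\check F=\varepsilon^3\bar F,\qquad Z=\check B^\top\check F
\]
are smooth functions of $(\varepsilon,\theta,\alpha,\tilde v,\bar v)$, including at $\varepsilon=0$. At $\varepsilon=0$ only the first two rows of $\check B$ can be nonzero, and
\begin{equation}\label{eq:zero}
\begin{gathered}
\check F=e_1,\qquad Z=\check B_1=3\theta+2\bar v+\beta,\qquad\check B_2=\tfrac18(2\bar v+\beta),\\
\check q=\bigl(3\alpha-\kappa,\ -\tfrac18\kappa,\ 0\bigr).
\end{gathered}
\end{equation}
Introduce a new time by $ds=\bar x^2\,dt$, and write $'=d/ds$. Equations \eqref{eq:xv} and \eqref{eq:ta} become
\begin{equation}\label{eq:sys}
\begin{gathered}
\varepsilon'=-\gamma\varepsilon,\qquad\theta'=\gamma\theta-2\alpha\check B^\top\check q,\qquad\alpha'=\alpha(\gamma-|\check q|^2),\\
(\tilde v^j)'=-C_v\check B^\top(\check B\tilde v^j+\check q\nu^j),\qquad\bar v'=-\varepsilon^{-2}C_vZ,
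\end{gathered}
\end{equation}
where $\gamma=-\theta\cdot C_vZ-\alpha\,\check q\cdot\check F$.

\emph{Step 4: a trapping region.} Put $\zeta=\alpha-\frac5{16}\kappa$. For small $r>0$, let $\Omega$ be the open set where
\[
|\tilde v-\tilde v_*|<r,\quad|\theta|<r,\quad|\zeta|<r,\quad0<\varepsilon<r,\quad|Z|<\varepsilon,\quad|2\bar v+\beta|<1 .
\]
The rescaled variables are bounded on $\Omega$, and the constants below do not depend on $r$. By \eqref{eq:zero} we have $\check B_2=-\frac38\theta+O(\varepsilon)$ on $\Omega$, and all other rows of $\check B$ are $O(\varepsilon)$. Thus $\check B^\top\check q=\frac3{64}\kappa\theta+O(\varepsilon)$, and $\tilde v'$ and $\kappa'$ are $O(|\theta|+\varepsilon)$. Note also that
\[
\alpha(\kappa-3\alpha)-(\kappa-3\alpha)^2-\tfrac1{64}\kappa^2=-12\bigl(\alpha-\tfrac{13}{48}\kappa\bigr)\zeta .
\]
Substituting in \eqref{eq:sys} gives
\begin{align*}
\gamma&=\alpha(\kappa-3\alpha)+O(\varepsilon),\\
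\theta'&=-\alpha\bigl(3\alpha-\tfrac{29}{32}\kappa\bigr)\theta+O(\varepsilon),\\
\zeta'&=-12\alpha\bigl(\alpha-\tfrac{13}{48}\kappa\bigr)\zeta+O(|\theta|+\varepsilon).
\end{align*}
At $\zeta=0$ the three factors in parentheses equal $\kappa/16$, $\kappa/32$ and $\kappa/24$, which are all positive. So for small $r$ we have, on $\Omega$,
\begin{gather*}
c\le\gamma\le c',\qquad|\theta|'\le-c|\theta|+c'\varepsilon,\\
|\zeta|'\le-c|\zeta|+c'(|\theta|+\varepsilon),\qquad|\tilde v'|\le c'(|\theta|+\varepsilon),
\end{gather*}
where derivatives of norms are taken from the right. With $b=\max\{1,4c'/c\}$, the function $N=|\zeta|+b|\theta|+b^2\varepsilon$ therefore satisfies
\begin{equation}\label{eq:N}
N'\le-\tfrac c2N,\qquad|\tilde v'|\le c'N .
\end{equation}

Next, the last two conditions defining $\Omega$ cannot be the first to fail. By \eqref{eq:zero}, $|2\bar v+\beta|=O(r)$, which is less than $\frac12$ for small $r$. Moreover $\partial_{\bar v}Z=2I+O(\varepsilon)$, and the other arguments of $Z$ have bounded derivatives in $s$. So \eqref{eq:sys} gives
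\[
|Z|'\le-c\,\varepsilon^{-2}|Z|+c' .
\]
When $|Z|=\varepsilon$ and $r$ is small, the right side is less than $\varepsilon'$. We now fix $r$, small enough also that all ensembles in $\Omega$ have diameter less than $\delta$.

Consider the ensembles in $\Omega$ with
\[
|\tilde v-\tilde v_*|<\tfrac r2,\qquad N<r\min\{1,c/(4c')\},
\]
where $c,c'$ are the constants in \eqref{eq:N}. They form an open set. It is nonempty: take $\tilde v=\tilde v_*$, $\theta=0$, $\zeta=0$ and $\varepsilon$ small, and solve $Z=0$ for $\bar v$ by the implicit function theorem. By \eqref{eq:N}, $N$ decreases and $\tilde v$ moves a total distance less than $r/2$. As $\gamma\le c'$, the variable $\varepsilon$ cannot vanish at finite $s$. Hence these solutions stay in $\Omega$ for all $s\ge0$.

Along them $\bar x(s)\ge\bar x(0)e^{cs}$, and so
\[
t_*=\int_0^\infty\bar x(s)^{-2}\,ds<\infty .
\]
Every $x^k=\bar x+O(\varepsilon)$ tends to infinity, while $\tilde v$ stays within $r$ of $\tilde v_*$.
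\end{proof}

\begin{remark}
For this $G$, independent Gaussian initial members blow up with positive probability. The existence proviso in the collapse theorem of \cite{CST20} is therefore necessary. Likewise, strong convexity alone does not suffice for the convergence theorem of \cite{W22}. Since $\delta$ is arbitrary, the spread permitted in Definition \ref{d:adm} must in general depend on the location of the ensemble.
\end{remark}

\section{Conclusions}\label{sec:con}

Although TEKI computes no derivatives and its ensemble collapses, its flow almost never converges to a strict saddle. For quadratic forward maps this gives convergence to second-order critical points with no restriction on the initial spread. That class is large enough to contain $\ell^1$, nuclear norm and relaxed total variation regularization of linear problems, which the method then solves globally when the ensemble is large enough. For cubic maps, even global existence can fail. Several questions remain.

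\begin{itemize}
\item Our results are asymptotic. We give no bound on the time spent near saddles, and no convergence rate.
\item The global results need more members than parameters, because the ensemble is confined to its affine span. For smaller ensembles we obtain second-order criticality only within that span.
\item Perturbed observations and adaptive time steps are not covered. With perturbed observations the rescaled system \eqref{eq:resc} acquires noise of order one, and Lemma \ref{l:cone} would need a substitute.
\item Theorem \ref{t:blow} assumes $J\le\dim X+1$. We do not know whether blow-up can occur on an open set of larger ensembles for polynomial $G$, or whether it occurs for the Darcy and eikonal problems of \cite{CST20}.
\end{itemize}

\end{document}
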